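# Approximation Complexity of Subclass Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ positive samples and a set of negative samples in $\mathbf R^d$, a subclass is a maximal set of positive samples whose bounding hyper-rectangle contains no negative sample. Kudo and Shimbo proved that it is NP-complete to decide whether a subclass of at least a given size exists. This paper studies how well a largest subclass can be approximated in terms of $d$. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm achieves the ratio $2^{\varepsilon d}$. Unless FPT = W[1], no computable ratio $2^{o(d)}$ can be achieved, even in fixed-parameter time with parameter $d$. More generally, a ratio $\alpha\ge2$ is achieved by testing $n^{O(1+d/\log\alpha)}$ hyper-rectangles for negative samples. For $\alpha\le 2^{d/16}$, this exponent is unconditionally optimal, up to a constant factor, among algorithms that see the negative samples only through such tests.

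## 1. Introduction

A hyper-rectangle that contains many training samples of one class, and none of the others, is a simple rule for recognizing that class. Kudo and Shimbo [1] called the question of its existence EX. They proved that EX is NP-complete and that its counting version is #P-complete. The optimization version was later studied as the *maximum box* or *bichromatic rectangle* problem, and it can be solved in time $L^{O(d)}$ for $L$ samples [2,3].

The closest earlier work is that of Giannopoulos, Knauer, Wahlström and Werner [4]. They proved that the problem is W[1]-hard with parameter $d$, and that it has no efficient approximation scheme unless FPT = W[1]. Together with a recent result on cliques [5], their reduction excludes the ratio $d^{1-\varepsilon}$ under the same assumption. It cannot go much further, because the optimum of its instances is at most $d/2+1$.

On the algorithmic side, two classical results give ratios that depend only on $d$. Trying the rectangles spanned by two samples gives a doubly exponential ratio [6,7]. A multilevel range structure [8] with about $d$ levels splits every rectangle into $d^{O(d)}$ precomputed pieces, and so gives the ratio $2^{O(d\log d)}$. We know of no better earlier bound on either side.

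In this paper we close this gap, assuming FPT ≠ W[1]. The ratio $2^{\varepsilon d}$ is achievable in polynomial time for every fixed $\varepsilon>0$, and every computable ratio $2^{o(d)}$ is W[1]-hard (Theorem 4.1).

For a general ratio $\alpha\ge2$, the running time of our algorithm has exponent $O(1+d/\log\alpha)$. We prove that this exponent has the right order in two settings:

- for all algorithms, when $\log\alpha\ge d^{\eta}$ for a fixed $\eta>0$, provided that finding a $k$-clique requires an exponent linear in $k$ (Theorem 6.2);
- without any complexity assumption, when $\log\alpha\le d/16$, for algorithms that only test rectangles for negative samples (Theorem 6.3).

## 2. Preparation

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. Vectors are compared coordinatewise, and $\mathbf x\vee\mathbf y$ is their coordinatewise maximum. Algorithms run on a random access machine and are deterministic unless stated otherwise.

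**2.1. Parameterized problems.** An algorithm runs in *FPT time* with parameter $k$ if its time is at most $f(k)$ times a polynomial in the input length, where $f$ is computable and the polynomial does not depend on $k$. Our reductions start from the following problem.

CLIQUE (with $k$)
INSTANCE: A simple graph $G=(V,E)$ with $N$ vertices, an integer $k\ge2$.
QUESTION: Are there $k$ pairwise adjacent vertices in $G$?

**2.2. Complexity.** CLIQUE is W[1]-complete [9]. Thus it is solvable in FPT time with parameter $k$ if and only if FPT = W[1]. Only to interpret Theorem 6.2, we also use a stronger assumption:

(H) There is $\delta>0$ such that, for every sufficiently large fixed $k$, CLIQUE with $k$ is not solvable in time $O(N^{\delta k})$.

We do not use the Exponential Time Hypothesis, refutations of which have been announced. See Section 2 of reference (10), where an assumption similar to (H) takes its place.

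## 3. Largest Subclass Problem

An instance is $S=(S^+,S^-,d)$, where $S^+\ne\emptyset$ and $S^-$ are disjoint finite sets of rational vectors in $\mathbf R^d$. Put $n=|S^+|$ and $L=|S^+|+|S^-|$.

For $P\subseteq S^+$, let $\mathrm{Rect}(P)$ be the smallest closed axis-parallel hyper-rectangle containing $P$, with $\mathrm{Rect}(\emptyset)=\emptyset$. As in reference (1), $P$ is *exclusive* if $\mathrm{Rect}(P)\cap S^-=\emptyset$, and a *subclass* is an inclusion-maximal exclusive set. Let $\mathrm{opt}(S)$ be the largest size of an exclusive set.

EX (with $K$)
INSTANCE: $S=(S^+,S^-,d)$, a positive integer $K$.
QUESTION: Is $\mathrm{opt}(S)\ge K$?

APPROX_EX (with ratio $\alpha$)
INSTANCE: $S=(S^+,S^-,d)$.
QUESTION: Find an exclusive set of size at least $\mathrm{opt}(S)/\alpha$.

For example, let $S^+=\{(0,0),(1,0),(2,0),(0,2)\}$ and $S^-=\{(1,1)\}$. The subclasses are the three samples on the horizontal axis and the two on the vertical axis. The second is a valid answer when $\alpha\ge3/2$.

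A *test* asks whether a given $P\subseteq S^+$ is exclusive, and it takes polynomial time. Subsets of exclusive sets are exclusive. Hence one greedy pass over $S^+$ extends any exclusive set to a subclass, and APPROX_EX is equivalent to approximating a largest subclass.

## 4. Outline of Proof

The main result is the following.

**Theorem 4.1.** *Let $\alpha$ be a computable function from the positive integers to the positive integers, and let $\kappa=\liminf_{d\to\infty}(\log\alpha(d))/d$.*

(1) *If $\kappa>0$, then* APPROX_EX *with ratio $\alpha(d)$ is solvable in polynomial time, with $d$ part of the input.*

(2) *If $\kappa=0$, then it is not solvable in FPT time with parameter $d$, unless* FPT = W[1].

For part (1), there are $\varepsilon>0$ and $d_0$ such that $\alpha(d)\ge2^{\varepsilon d}$ for all $d\ge d_0$. When $d<d_0$, we solve the problem exactly by trying the at most $n^{2d}$ rectangles whose sides pass through positive samples. It therefore suffices to achieve the ratio $2^{\varepsilon d}$.

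Section 5 does this by guessing the $2d$ sides of a target rectangle one at a time. A coarse guess is cheap, but it loses the target samples close to that side. If there are many such samples, we pay for a finer guess and raise the weights of the samples near the side. The total weight grows slowly, so the target samples cannot be raised too often. This bounds the total cost of the fine guesses.

Part (2) is Theorem 6.1. All the lower bounds use the last step of the chain

$$\text{CLIQUE}\ \xrightarrow{\ \text{Lemma 6.5}\ }\ \text{forbidden partial words}\ \xrightarrow{\ \text{Lemma 6.4}\ }\ \text{APPROX\_EX}.$$

A clique is written as a codeword, and each positive sample records $r$ symbols. A large exclusive set must record enough symbols to decode the whole clique.

## 5. Approximation of EX

In this section, we construct a short list of candidates without looking at $S^-$. Lists of this kind are related to the Mnets of Mustafa and Ray [11]. Comparing the weight of a target with the total weight is familiar from iterative reweighting [12].

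**Theorem 5.1.** *Let $t\ge2$ be an integer. From $S^+$ alone, one can compute a family $\mathcal F$ of at most $n^{12t}$ subsets of $S^+$ with the following property. For every nonempty $X\subseteq S^+$, some $P\in\mathcal F$ satisfies*

$$P\subseteq\mathrm{Rect}(X)\qquad\text{and}\qquad |P\cap X|\ge2^{-12d/t}|X|.$$

*The time is $n^{12t}$ times a polynomial in $t$ and the input length.*

*Proof.* Put $D=2d$, $\varepsilon=1/t$ and $\rho=\varepsilon D$, so that $2^{12d/t}=64^{\rho}$. If $n\le64^\rho$, the singletons form the required family. We therefore assume $n>64^\rho$ and put $b=\lceil n^{1/\rho}\rceil$. Then

$$64<b\le\tfrac{65}{64}\,n^{1/\rho},\qquad n\le b^\rho,\qquad 64^D<n^t. \tag{1}$$

Let $u_1,\dots,u_D$ be the functions $\mathbf x\mapsto x_i$ and $\mathbf x\mapsto-x_i$, for $i\in[d]$.

**Construction.** A *state* consists of a set $P\subseteq S^+$ and an integer *level* $h(\mathbf z)\ge0$ for each $\mathbf z\in P$. The *weight* of $\mathbf z$ is $b^{h(\mathbf z)}$, and $W$ denotes the total weight of $P$. Initially $P=S^+$ and all levels are 0.

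We perform Steps $1,\dots,D$. Step $j$ takes an *instruction* $(\ell,a)$, which is a pair of nonnegative integers, and acts as follows.

1. Sort $P$ by nonincreasing $u_j$, breaking ties by a fixed order. Let $\mathrm{pos}(\mathbf z)$ be the total weight of $\mathbf z$ and its predecessors.
2. Put $\Delta_i=\varepsilon Wb^{-i}$ for $i\ge0$, and $c=a\Delta_{\ell+1}$.
3. Delete every $\mathbf z$ with $\mathrm{pos}(\mathbf z)\le c$. Raise by $\ell$ the level of every $\mathbf z$ with $c<\mathrm{pos}(\mathbf z)\le c+\Delta_\ell$.

Let $\lambda(a)$ be the least integer $i\ge0$ with $a\le b^i$. A sequence of instructions $(\ell_j,a_j)_{j\in[D]}$ is *short* if

$$\sum_j\ell_j\le6D\qquad\text{and}\qquad\sum_j\lambda(a_j)\le10D.$$

Let $\mathcal F$ consist of the final sets $P$ of all short sequences.

**Size and time.** There are $\binom{7D}{D}\le(7e)^D$ choices for $(\ell_j)$, and $\binom{11D}{D}\le(11e)^D$ choices for $(\lambda(a_j))$. At most $2b^i$ integers $a\ge 0$ have $\lambda(a)=i$. By (1), the number of short sequences is at most

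$$(154e^2)^Db^{10D}\le\Big(154e^2\big(\tfrac{65}{64}\big)^{10}\Big)^Dn^{10t}\le64^{2D}n^{10t}\le n^{12t}.$$

They can be generated by depth-first search, since any prefix within the two budgets can be completed by instructions $(0,0)$. Levels never exceed $6D$, so weights and cut positions have $O(t\log n)$ bits. This gives the time bound.

**One step.** Fix a nonempty $X\subseteq S^+$. Call a sample *bad for Step $j$* if its value of $u_j$ exceeds $\max_{\mathbf x\in X}u_j(\mathbf x)$. Define the potential of a state by

$$Z=\sum_{\mathbf z\in P\cap X}4^{h(\mathbf z)}.$$

Suppose that $Z>0$ before Step $j$. Let $\tau$ be the total weight of the samples of $P$ that are bad for this step, and put $s=\tau/W$. We claim that some instruction $(\ell,a)$ deletes all these samples and satisfies

$$Z'\ge2^{\varepsilon(\ell-2)}Z, \tag{2}$$

$$W'\le e^{2\varepsilon-s}\,W, \tag{3}$$

$$\lambda(a)\le\ell+2+\frac{s}{\varepsilon\ln b}, \tag{4}$$

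where $Z'$ and $W'$ are the values after the step.

The bad samples form an initial segment of the sorted order. They are exactly the samples with $\mathrm{pos}(\mathbf z)\le\tau$, and none of them belongs to $X$. For $i\ge0$, put

$$A_i=\{\mathbf z\in P\cap X:\mathrm{pos}(\mathbf z)\le\tau+\Delta_i\},\qquad \mu_i=\frac1Z\sum_{\mathbf z\in A_i}4^{h(\mathbf z)}.$$

The sets $A_i$ decrease with $i$, and they are empty once $\Delta_i<1$. Let $\ell$ be the largest $i\ge1$ with $\mu_i>\varepsilon2^{1-i}$, or let $\ell=0$ if there is no such $i$. In both cases $\mu_{\ell+1}\le\varepsilon2^{-\ell}$.

Take $a=\lceil\tau/\Delta_{\ell+1}\rceil$. Then $\tau\le c<\tau+\Delta_{\ell+1}$, so all bad samples are deleted.

To prove (2), note that every sample of $(P\cap X)\setminus A_{\ell+1}$ survives, and every sample of $A_\ell\setminus A_{\ell+1}$ is raised by $\ell$. Hence

$$Z'/Z\ge1-\mu_\ell+4^\ell(\mu_\ell-\mu_{\ell+1}).$$

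If $\ell=0$, the right side is $1-\mu_1\ge1-\varepsilon\ge4^{-\varepsilon}$, because $\varepsilon\le1/2$. If $\ell\ge1$, then $\mu_\ell>\varepsilon2^{1-\ell}\ge2\mu_{\ell+1}$, and so

$$Z'/Z\ge1+\mu_\ell(4^\ell/2-1)\ge1+\varepsilon(2^\ell-2^{1-\ell})\ge1+\varepsilon(2^\ell-1)\ge2^{\varepsilon\ell}.$$

The last inequality follows from the concavity of $x\mapsto x^\varepsilon$.

To prove (3), note that the raised samples come after the bad ones and have $\mathrm{pos}(\mathbf z)\le c+\Delta_\ell$. Their total weight before the step is therefore at most $c+\Delta_\ell-\tau\le2\Delta_\ell$. After the step it is at most $2\Delta_\ell b^\ell=2\varepsilon W$. Thus $W'\le(1-s+2\varepsilon)W\le e^{2\varepsilon-s}W$.

To prove (4), put $g=\lceil s/(\varepsilon\ln b)\rceil$. Then $b^g\ge e^{s/\varepsilon}\ge s/\varepsilon$, so

$$a=\lceil(s/\varepsilon)b^{\ell+1}\rceil\le b^{g+\ell+1}.$$

This proves the claim.

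**All steps.** Use the instruction of the claim at every step. This is possible because (2) keeps $Z$ positive. Let $\ell_j,a_j,s_j$ be the values at Step $j$, put $\Lambda=\sum_j\ell_j$, and let $P,Z,W$ now refer to the final state.

No sample of $P$ is bad for any step, so $P\subseteq\mathrm{Rect}(X)$. Since $P\neq\emptyset$ and $e^2<b$, relations (1) and (3) give

$$1\le W\le n\,e^{2\rho-\sum_js_j}\le b^{2\rho}e^{-\sum_js_j}.$$

It follows that $\sum_js_j\le2\rho\ln b$, and that every final level is at most $2\rho$. The second fact and (2) give

$$2^{4\rho}|P\cap X|\ge Z\ge2^{\varepsilon\Lambda-2\rho}|X|. \tag{5}$$

In particular, $|P\cap X|\ge2^{-6\rho}|X|=2^{-12d/t}|X|$.

It remains to check that the sequence is short. Since $|P\cap X|\le|X|$, relation (5) gives $\Lambda\le6\rho/\varepsilon=6D$. Then (4) gives

$$\sum_j\lambda(a_j)\le6D+2D+2\rho/\varepsilon=10D.$$

Hence $P\in\mathcal F$. □

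**Corollary 5.2.** *For every $\alpha\ge2$,* APPROX_EX *with ratio $\alpha$ is solvable with $n^{O(1+d/\log\alpha)}$ nonadaptive tests, in time $n^{O(1+d/\log\alpha)}$ times a polynomial in the input length. For every fixed $\varepsilon>0$, the ratio $2^{\varepsilon d}$ is achievable in polynomial time.*

*Proof.* Take $t=\max(2,\lceil12d/\log\alpha\rceil)$ for the first statement, and $t=\max(2,\lceil12/\varepsilon\rceil)$ for the second. Test every member of $\mathcal F$ and return a largest exclusive one. If $X$ is a largest exclusive set, the set $P$ given by Theorem 5.1 has the required size. It is exclusive because $\mathrm{Rect}(P)\subseteq\mathrm{Rect}(X)$. □

This completes the proof of Theorem 4.1(1). The same family also gives a substitute for listing all subclasses.

**Corollary 5.3.** *For every fixed $\varepsilon>0$, one can compute in polynomial time a list of subclasses such that every subclass is covered by at most $1+2^{\varepsilon d}\ln n$ listed ones.*

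*Proof.* Take $t=\max(2,\lceil12/\varepsilon\rceil)$ and extend each exclusive member of $\mathcal F$ to a subclass. Given any subclass, apply Theorem 5.1 repeatedly to its uncovered part, which is exclusive. After $j$ rounds, at most $n\exp(-j2^{-\varepsilon d})$ samples are uncovered. This is less than 1 when $j>2^{\varepsilon d}\ln n$. □

## 6. Complexity of APPROX_EX

In this section, we prove three lower bounds.

**Theorem 6.1.** *Let $\alpha$ be a computable function from the positive integers to the positive integers with $\liminf_{d\to\infty}(\log\alpha(d))/d=0$. If* APPROX_EX *with ratio $\alpha(d)$ is solvable in FPT time with parameter $d$, then* FPT = W[1].

**Theorem 6.2.** *Let $m\ge2$ be an integer and put $c_m=1/(2(8m)^m)$. Fix $d$ and $\alpha$ with $d^{1/m}\le\log\alpha\le c_md$. Suppose that* APPROX_EX *with ratio $\alpha$ in dimension $d$ is solvable in time $O(L^\theta)$, where $\theta\ge1$. Then, for some $k\ge c_md$,* CLIQUE *with $k$ is solvable in time $O(N^{7\theta\log\alpha})$. In particular, under* (H) *and for $d$ sufficiently large in terms of $m$,*

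$$\theta\ge\frac{\delta c_m}{7}\cdot\frac d{\log\alpha}.$$

**Theorem 6.3.** *Fix $d$ and $\alpha$ with $1\le\log\alpha\le d/16$. For infinitely many $n$, there is a set $S^+$ of $n$ samples in $\mathbf R^d$ with the following property. Suppose that an algorithm, possibly adaptive and randomized, accesses $S^-$ only through tests, and for every $S^-$ solves* APPROX_EX *with ratio $\alpha$ with probability at least $1/2$. Then in the worst case it makes at least*

$$\tfrac12\,n^{d/(16\log\alpha)}-1$$

*tests.*

The instances for Theorem 6.3 have many negative samples. That theorem bounds the number of tests in terms of $n$; it is not a time bound in terms of $L$.

**6.1. From partial words to samples.** Fix integers $1\le r\le M$ and $q\ge2$. A *partial word* $\sigma$ is a map from a subset of $[M]$ to $[q]$. Its *size* is the size of its domain.

Define $\varphi(\sigma)\in\mathbf R^{2M}$ as follows. Its coordinates $2p-1$ and $2p$ are $(\sigma(p),\,q+1-\sigma(p))$ if $p$ is in the domain of $\sigma$, and $(0,0)$ otherwise. This encoding of a value on an antidiagonal comes from reference (4).

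Let $\Phi$ be a set of *forbidden* partial words, each of size greater than $r$. A partial word is *admissible* if none of its restrictions, including itself, belongs to $\Phi$. Let $Y$ consist of

- the vectors $\varphi(\sigma)$ for $\sigma\in\Phi$, and
- the *conflict vectors* $\varphi(p\mapsto a)\vee\varphi(p\mapsto a')$ for $p\in[M]$ and distinct $a,a'\in[q]$.

Define the instance $S_\Phi$ by

$$S^+=\{\varphi(\sigma):\sigma\text{ has size }r\},\qquad S^-=\{\mathbf x\vee\mathbf y:\mathbf x\in S^+,\ \mathbf y\in Y\}.$$

By appending zero coordinates, we may regard it as an instance in any dimension $d\ge2M$.

**Lemma 6.4.** *A nonempty $P\subseteq S^+$ is exclusive if and only if the partial words of its samples agree on their common positions and their union is admissible. Hence, if $A$ is the largest size of an admissible partial word, then*

$$\mathrm{opt}(S_\Phi)=\binom Ar\le\Big(\frac AM\Big)^r\binom Mr.$$

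*Proof.* Let $\mathbf w$ be the coordinatewise maximum of $P$. If $\mathbf x\vee\mathbf y\in\mathrm{Rect}(P)$, then $\mathbf y\le\mathbf w$. Conversely, if $\mathbf y\le\mathbf w$, then any $\mathbf x\in P$ satisfies $\mathbf x\le\mathbf x\vee\mathbf y\le\mathbf w$, and so $\mathbf x\vee\mathbf y\in\mathrm{Rect}(P)$. Thus $P$ is exclusive exactly when no $\mathbf y\in Y$ satisfies $\mathbf y\le\mathbf w$.

If two words of $P$ disagree at some position, then a conflict vector is at most $\mathbf w$. Otherwise $\mathbf w=\varphi(\pi)$, where $\pi$ is the union of the words. The pairs $(a,q+1-a)$ are positive and pairwise incomparable. Therefore no conflict vector is at most $\varphi(\pi)$, and $\varphi(\sigma)\le\varphi(\pi)$ holds exactly when $\sigma$ is a restriction of $\pi$. This proves the first assertion.

Every word of size $r$ is admissible. Hence $A\ge r$, and all singletons are exclusive, so $S^+\cap S^-=\emptyset$. A largest exclusive set consists of all restrictions of size $r$ of a largest admissible word. The final inequality follows from $(A-i)/(M-i)\le A/M$ for $0\le i<r$. □

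**6.2. From cliques to partial words.** Error-correcting codes have been used before to create gaps in parameterized reductions [13,14]. We need only recovery from erasures.

Let $C:V^k\to[q]^M$ be a map. A *decoder for* $i\in[k]$ is a pair $(T,\psi)$, where $T\subseteq[M]$ has size at most $r$ and $\psi:[q]^T\to V$ satisfies

$$\psi(C(v)|_T)=v_i\qquad\text{for all }v=(v_1,\dots,v_k)\in V^k.$$

For $0<\gamma<1$, a collection of decoders *tolerates* $\gamma$ if every $U\subseteq[M]$ with $|U|>(1-\gamma)M$ contains, for each $i$, the set $T$ of one of its decoders for $i$.

Given such a collection, let $\Phi$ consist of the partial words $\sigma$ of size $2r$ with the following property. For some $i\ne j$, the collection has decoders $(T,\psi)$ for $i$ and $(T',\psi')$ for $j$ such that $T\cup T'$ lies in the domain of $\sigma$, and the vertices $\psi(\sigma|_T)$ and $\psi'(\sigma|_{T'})$ are equal or nonadjacent.

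**Lemma 6.5.** *Suppose that the decoders tolerate $\gamma$ and that $(1-\gamma)M\ge2r$. Then $S_\Phi$ has at most $3(Mq)^{3r}$ samples. If $G$ has a $k$-clique, then $\mathrm{opt}(S_\Phi)=\binom Mr$. Otherwise $\mathrm{opt}(S_\Phi)\le(1-\gamma)^r\binom Mr$.*

*Proof.* The size bound follows from $|S^+|\le(Mq)^r$ and $|Y|\le2(Mq)^{2r}$. If $v_1,\dots,v_k$ form a clique, then $C(v)$ is an admissible word of size $M$.

Conversely, let $\pi$ be admissible and of size greater than $(1-\gamma)M$. For each $i$, choose a decoder $(T_i,\psi_i)$ with $T_i$ in the domain of $\pi$, and put $v_i=\psi_i(\pi|_{T_i})$. For $i\ne j$, the set $T_i\cup T_j$ lies in the domain of some restriction of $\pi$ of size $2r$. That restriction is not forbidden, so $v_i$ and $v_j$ are adjacent. Thus $G$ has a $k$-clique. Lemma 6.4 now gives both assertions. □

**6.3. Proof of Theorem 6.1.** Given $G$ and $k$, search for $d\ge4k$ such that $r=\lfloor d/(4k)\rfloor$ satisfies

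$$\alpha(d)^{2k}<2^r. \tag{6}$$

Since $r\ge d/(8k)$, any $d\ge4k$ with $(\log\alpha(d))/d<1/(16k^2)$ will do. The search therefore terminates, and $d$ and $r$ are computable functions of $k$.

By Bertrand's postulate, there is a prime $q$ with $\max(2r,N^{1/r})\le q\le4rN^{1/r}$. We use a Reed–Solomon code. Assign to the vertices distinct polynomials of degree less than $r$ over $\mathbf F_q$. Let $C(v)$ consist of $k$ blocks, where block $i$ lists the values of the polynomial of $v_i$ at $2r$ fixed distinct points. Then $M=2kr$ and $2M\le d$.

Any $r$ positions of block $i$ give a decoder for $i$. It interpolates a polynomial and returns the corresponding vertex, or a fixed vertex if there is none. A set that misses fewer than $r$ of the $M$ positions contains at least $r$ positions of each block. Hence the decoders tolerate $\gamma=1/(2k)$, and $(1-\gamma)M=(2k-1)r\ge2r$.

The instance of Lemma 6.5 has at most $3(4rM)^{3r}N^3$ samples. The number of decoders depends only on $k$, so the instance can be constructed in FPT time with parameter $k$.

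Run the assumed algorithm on this instance in dimension $d$. If $G$ has a $k$-clique, then by (6) the output has more than $2^{-r/(2k)}\binom Mr$ samples. Otherwise its size is at most

$$\Big(1-\frac1{2k}\Big)^r\binom Mr\le2^{-r/(2k)}\binom Mr.$$

This decides CLIQUE in FPT time. □

**6.4. Proof of Theorem 6.2.** We use a Reed–Muller code with its standard decoding along lines [15].

Let $Q$ be the largest power of two with $2Q^m\le d$, and put

$$M=Q^m,\qquad g=\lfloor Q/(2m)\rfloor,\qquad k=g^m,\qquad r=\lfloor\log\alpha\rfloor+1.$$

The hypotheses imply $d\ge1/c_m=2(8m)^m$. Since $2(2Q)^m>d$, we have $Q>4m$ and $M>d/2^{m+1}$. Thus $g\ge2$, $g\ge Q/(4m)$, and $k\ge M/(4m)^m\ge c_md$. Moreover,

$$mg\le Q/2\le d^{1/m}<r\le2\log\alpha\le\frac d{(8m)^m}\le\frac M4. \tag{7}$$

Let $\mathbf F$ be the field with $Q$ elements. Choose $H\subseteq\mathbf F$ of size $g$, and identify $[k]$ with $H^m$ and $[M]$ with $\mathbf F^m$. Let $s\ge1$ be the least integer with $Q^s\ge N$. Identify $V$ with a subset of $\mathbf F^s$, and put $q=Q^s\le QN$.

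For $v\in V^k$, interpolation gives a polynomial map $f_v:\mathbf F^m\to\mathbf F^s$, of degree less than $g$ in each variable, with $f_v(i)=v_i$ for $i\in H^m$. Let $C(v)$ be its table of values.

On any line, $f_v$ has degree less than $mg$. Hence any $mg$ points of a line through $i$ give a decoder for $i$. It interpolates along the line and evaluates at $i$, returning a fixed vertex if the value is not in $V$. By (7), it reads at most $r$ positions.

These decoders tolerate $1/2$. Indeed, the $R=(M-1)/(Q-1)$ lines through $i$ partition $\mathbf F^m\setminus\{i\}$. If $U$ contains the set of no decoder for $i$, each of these lines has at most $mg-1\le Q/2-1$ points of $U\setminus\{i\}$. Then

$$|U|\le1+R\,(Q/2-1)=\frac{M+1-R}2\le\frac M2.$$

By (7), Lemma 6.5 applies with $\gamma=1/2$. Its two cases differ by a factor of at least $2^r>\alpha$, so the assumed algorithm distinguishes them.

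For fixed $m$, $d$ and $\alpha$, the instance has $O(N^{3r})$ samples and can be constructed in time $O(N^{3r}\log^{O(1)}N)$. Since $3r\le6\log\alpha$, the total time is $O(N^{7\theta\log\alpha})$. Under (H), this forces $7\theta\log\alpha\ge\delta k\ge\delta c_md$ for large $d$. □

**6.5. Proof of Theorem 6.3.** Put $M=\lfloor d/2\rfloor$, $r=\lfloor\log\alpha\rfloor+1$ and $g=\lfloor M/2\rfloor+1$. Then

$$r\le2\log\alpha\le d/8<d/4\le g\le M.$$

Take any $q\ge M$. The set $S^+$ of Section 6.1 has $n=\binom Mrq^r\le q^{2r}$ samples.

Let $\Phi_0$ consist of all partial words of size $g$. For $\omega\in[q]^M$, let $\Phi_\omega$ consist of those that are not restrictions of $\omega$. Say that $P\subseteq S^+$ *hits* $\omega$ if all its words are restrictions of $\omega$ and their union has size at least $g$. A fixed $P$ hits a uniformly random $\omega$ with probability at most $q^{-g}$.

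A word of size less than $g$ is admissible for both $\Phi_0$ and $\Phi_\omega$. A word of size at least $g$ is never admissible for $\Phi_0$, and it is admissible for $\Phi_\omega$ exactly when it is a restriction of $\omega$. Lemma 6.4 therefore gives two facts.

(a) A test of $P$ has the same answer in $S_{\Phi_0}$ and $S_{\Phi_\omega}$, unless $P$ hits $\omega$.

(b) Every correct output for $S_{\Phi_\omega}$ hits $\omega$. Indeed, it is exclusive and its size is at least
$$\frac1\alpha\binom Mr>2^{-r}\binom Mr\ge\binom{g-1}r.$$

Suppose that the algorithm always makes at most $J$ tests, and fix its random choices. Its run on $S_{\Phi_0}$ produces at most $J+1$ sets, namely the tests and the output, and these do not depend on $\omega$. If none of them hits $\omega$, then by (a) the run on $S_{\Phi_\omega}$ is the same, and by (b) it fails.

Averaging over $\omega$ and the random choices gives $(J+1)q^{-g}\ge1/2$. Finally,

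$$q^g\ge n^{g/(2r)}\ge n^{d/(16\log\alpha)}.$$

Different values of $q$ give infinitely many values of $n$. □

## 7. Conclusion

We refined the hardness of EX into an approximation threshold. Assuming FPT ≠ W[1], a computable ratio $\alpha(d)$ is achievable in polynomial time exactly when $\log\alpha(d)=\Omega(d)$, and allowing FPT time does not change the answer.

NP-hardness is unlikely to describe this threshold. For instance, the ratio $2^{\sqrt d}$ is achievable in quasi-polynomial time: a singleton suffices when $d\ge\log^2n$, and otherwise exhaustive search examines $n^{O(\log^2n)}$ rectangles.

Two questions remain. The first is the best constant in the exponent $\Theta(d/\log\alpha)$, which we have not tried to optimize. The second concerns unrestricted algorithms when $\log\alpha=d^{o(1)}$. Under (H), Theorem 6.2 applied to a larger ratio shows that even the ratio 2 needs the exponent $\Omega(d^{1-\eta})$ for every fixed $\eta>0$. We have not proved that it needs the exponent $\Omega(d)$.
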